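# Age of Information in Downlink Systems with Long Correlated Updates: The Worst-Case Gap to the Throughput Bound Is Θ(log² N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) sends correlated status information to $N$ user equipments (UEs) over a memoryless broadcast channel without feedback. Successive updates are independent and their length tends to infinity. We compare the minimum average age of information (AoI), over all causal joint source–channel codes, with the standard lower bound that charges each UE half the reciprocal of its update throughput. For all finite-alphabet channels, sources and per-letter fidelity criteria, we show that the ratio of the two is $O(\log^2N)$. We then construct downlinks, with non-lossless demands, on which every causal code loses a factor $\Omega(\log^2N)$.

For lossless delivery of linear functions of a uniform source, which includes the model of common and individual information, the worst-case ratio lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$. This lower bound holds even when all UEs want the same bits. For lossless delivery of arbitrarily correlated information over the Gaussian downlink, an explicit convex program gives the minimum AoI within a factor $3e$.

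**Index Terms:** Age of information, broadcast channel, correlated sources, joint source–channel coding.

## I. Introduction

In factory automation and vehicular networks, one transmitter keeps many receivers informed about overlapping parts of the same state. The age of information (AoI) measures how well it does so, by the time elapsed since the newest update held by a receiver was generated [1].

Tang, Yang, Sadeghi and Zhou [2] studied how correlation among the information for different user equipments (UEs) affects this task. They computed the average AoI of a jointly encoded broadcast and of round robin unicast, and found the level of correlation at which one overtakes the other. A base station (BS) has many further options. It can serve groups, send different updates to different UEs, interleave updates, or code across them. The question behind their comparison is how small the AoI can be when all of these are allowed.

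For independent information, the usual benchmark is throughput. A UE that receives $r$ updates per unit time has average AoI at least $1/(2r)$. Kadota et al. [3] optimized this bound for downlink scheduling and gave a policy within a factor of two of it. Chen and Saeedi Bidokhti [4] combined it with the capacity region of a two-user erasure channel to bound all coded schemes. For noiseless multi-antenna channels, Feng and Yang [5] found optimal and near-optimal policies, and Feng, Gong and Zhang [6] recently characterized the optimum over linear precoders.

Shared information has been studied for multicast with random delays [7], for vehicles with overlapping demands [8], and for correlated sensors reporting to one monitor [9]. These works fix a channel model and a class of policies. We know of no result that determines the minimum AoI for general channels and general correlation, even approximately. In particular, it has not been clear whether the throughput bound remains accurate when the information is correlated.

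This paper determines how inaccurate it can be. Throughout, the channel is memoryless, there is no feedback, successive updates are independent, and the update length tends to infinity. The contributions are as follows.

- For every finite-alphabet channel, source and set of per-letter fidelity criteria, we turn any block code into an updating scheme that gives each UE an AoI of $O(\log^2N)$ times the reciprocal of its throughput. A delay-free Shannon problem therefore determines the minimum AoI within this factor.
- We prove that $\log^2N$ is the exact worst-case order. The converse covers all causal codes, including nonlinear codes that mix updates. The construction uses demands that can be met by several different reproductions.
- For lossless linear demands we improve the factor to $O(\log N)$. We show that $\Omega(\log N/\log\log N)$ can be unavoidable even when all UEs want the same bits over noiseless parallel links.
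- For the additive white Gaussian noise (AWGN) downlink used in [2], with lossless demands and arbitrary correlation, we give a convex program and a grouping rule that are optimal within a factor $3e$.

Several ingredients have earlier sources. A UE does not care which recent update it receives, as in pliable index coding and content-type coding [10], [11]. Grouping receivers into dyadic classes is also used in [10]. Our coloring step is the random domatic partition argument of [12]. The main converse exploits the efficiency of uncoded transmission [13], a telescoping entropy bound in the spirit of [14], and a Fourier calculation of the kind used in [15]. The removal of random time stamps uses blowing-up with a low-rate side message, as in [16].

Section II gives the model. Section III states the general bounds, and Section IV treats two structured systems. Section V concludes. The main proofs are in the appendices.

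## II. System Model

### A. System Description

The UEs are $U_1,\dots,U_N$, and $[N]=\{1,\dots,N\}$. At each channel use $t=1,2,\dots$, the BS observes a new update with time stamp $t$. An update consists of $k$ independent copies of a *letter* $X$ with a finite alphabet. Different updates are independent, and the BS may ignore any of them.

UE $U_n$ has a finite reproduction alphabet, a distortion measure $d_n(x,\hat x)\in[0,1]$ with $\min_{\hat x}d_n(x,\hat x)=0$, and a target $D_n\ge0$. The distortion of a block is the average over its letters. The demand is *lossless* if $U_n$ wants a function $X_n$ of $X$, with Hamming distortion and $D_n=0$.

The channel is a memoryless broadcast channel with finite alphabets, in which every UE has positive capacity. We also allow the real AWGN channel with noise variance $1/\gamma_n$ at $U_n$. In that case any $t$ consecutive inputs must have energy at most $t+k$.

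### B. Formulation of AoI

A *scheme* chooses the input at time $t$ as a function of the earlier updates and of randomness shared with the UEs. At each time $t$, UE $U_n$ computes a stamp $u_n(t)\le t$ and a reproduction of the update with that stamp. It may use the shared randomness and its outputs so far. The stamp $0$ means that nothing is held.

The scheme is *$\epsilon$-reliable* if, for all $n$ and $t$, the probability that $u_n(t)>0$ and the distortion exceeds $D_n+\epsilon$ is at most $\epsilon$. We take $k$ channel uses as the unit of time. For positive weights $w_n$ that sum to one, the average AoI is

$$
\Delta=\limsup_{t'\to\infty}\frac1{t'}\sum_{t=1}^{t'}\sum_{n=1}^N w_n\,\frac{\mathbb E[t-u_n(t)]}{k}. \tag{1}
$$

The *minimum AoI* $\Delta^*$ is the infimum of $\liminf\Delta$ over all sequences of schemes with $k\to\infty$ and $\epsilon\to0$.

### C. The Throughput Bound

A *pattern* consists of a duration $\tau>0$ and audiences $S_1,\dots,S_M\subseteq[N]$ that cover $[N]$. It is *feasible* if, for every $\epsilon>0$, there are an $\ell$ and a block code of length at most $(\tau+\epsilon)\ell$ with the following property. The code takes $M$ independent blocks of $\ell$ letters, and every $U_n$ with $n\in S_i$ reproduces block $i$ with expected distortion at most $D_n+\epsilon$. On the AWGN channel, codewords have power at most one.

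We call the $M$ inputs of the code its *ports*. The throughput of $U_n$ is $r_n=|\{i:n\in S_i\}|/\tau$, and the *throughput bound* is

$$
\Delta_{\rm T}=\inf_{\text{feasible patterns}}\ \sum_{n=1}^N\frac{w_n}{2r_n}. \tag{2}
$$

This definition involves neither causality nor deadlines.

## III. Analysis of the Minimum Average AoI

We first bound $\Delta^*$ for an arbitrary downlink. Put $P=\lceil\log_2(4N)\rceil$ and $R=\lceil4\ln(2N)\rceil$.

**Theorem 1.** *Every downlink of Section II satisfies*

$$
\Delta_{\rm T}\le\Delta^*\le6PR\,\Delta_{\rm T}. \tag{3}
$$

*More precisely, for every feasible pattern there are schemes whose limiting average AoI at $U_n$ is at most $3PR/r_n$, for all $n$ simultaneously.*

*Proof:* See Appendices A and B. ∎

The upper bound is not immediate. A UE may owe its throughput to a very large number of slow streams, each shared with a different audience. Every update then arrives late, however high the throughput is. Our scheme spreads one fresh update over many ports, in such a way that all UEs of similar throughput collect every piece.

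Without correlation this difficulty disappears.

**Proposition 1.** *If the demands are lossless and $X_1,\dots,X_N$ are independent, then $\Delta^*\le3\Delta_{\rm T}$.*

*Proof:* Run the code of a feasible pattern repeatedly. For port $i$ and each $n\in S_i$, take the next $\ell$ values of $X_n$ from the current update of $U_n$. Complete them to letters using the conditional law of $X$. By independence, the ports have the joint law for which the code was designed. Each update of $U_n$ takes time $1/r_n$, after which a new one is sampled. Its average AoI is thus $3/(2r_n)$. ∎

Our main result is that correlation can force both logarithmic factors in (3).

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $N$, some downlink with finite alphabets, $N$ UEs, equal weights and non-lossless demands satisfies*

$$
\Delta^*\ge c\,(\log N)^2\,\Delta_{\rm T}>0. \tag{4}
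$$

*Proof:* See Appendix C. ∎

One logarithm counts the throughput scales that compete for the same links. The other is the repetition needed to get every piece of an update to every UE at one scale. An erasure code would normally remove this repetition. The main work is to build a downlink on which no code can do so.

Theorem 1 extends to random arrivals like those in [2].

**Corollary 1.** *Suppose that updates exist only at the points of an independent Bernoulli process of rate $\lambda/k$, which the UEs observe. Then the minimum AoI lies between $\max\{1/\lambda,\Delta_{\rm T}\}$ and $1/\lambda+6PR\,\Delta_{\rm T}$.*

*Proof:* The arrival process is shared randomness, so the lower bound in (3) applies. The newest update at the BS has limiting mean age $1/\lambda$. The scheme of Appendix B samples at fixed times and remains valid if an update is reused. Giving it the newest available update adds $1/\lambda$ to its AoI. ∎

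## IV. Transmission Scheme Selection

We now consider two classes of lossless systems. The first contains the source model of [2], and the second uses its channel model.

### A. Systems with Linear Correlation

The demands are *linear* if $X$ is uniform on a vector space over a finite field and each $U_n$ losslessly wants a linear function $X_n=A_nX$. Common bits together with individual bits are an example.

**Theorem 3.** *With linear demands, $\Delta^*\le12P\,\Delta_{\rm T}$ on every channel of Section II. Conversely, there is a constant $c>0$ such that, for every sufficiently large $N$, some downlink with equal weights satisfies*

$$
\Delta^*\ge c\,\frac{\log N}{\log\log N}\,\Delta_{\rm T}>0. \tag{5}
$$

*In this downlink all UEs want the same uniform bits, and each UE hears a subset of a family of noiseless binary links.*

*Proof:* See Appendix D. ∎

The example can be read as a band with nested sub-bands, one for each class of device. All devices can receive distinct updates at their full link rates simultaneously. Even so, the average AoI cannot be kept within a constant factor of what those rates suggest.

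### B. The AWGN System

Order the UEs so that $\gamma_1\le\dots\le\gamma_N$, and put $1/\gamma_{N+1}=0$. For a positive vector $r$, define

$$
h_n(r)=\int_0^\infty H(X_i: i\le n,\ r_i>x)\,dx,
$$

with entropy in bits, and let

$$
\Delta_{\rm G}=\inf\left\{\sum_{n=1}^N\frac{w_n}{2r_n}:\ \sum_{n=1}^N\Big(\frac1{\gamma_n}-\frac1{\gamma_{n+1}}\Big)\big(2^{2h_n(r)}-1\big)\le1\right\}. \tag{6}
$$

Each $h_n$ is the Lovász extension of a submodular function and is therefore convex [17]. Hence (6) is a convex program.

**Theorem 4.** *On the AWGN channel, with lossless demands and any joint law of $X_1,\dots,X_N$,*

$$
\Delta_{\rm G}\le\Delta_{\rm T}\le\Delta^*\le3e\,\Delta_{\rm G}. \tag{7}
$$

*Proof:* See Appendix E. ∎

The proof gives a selection rule. Solve (6), and group the UEs by rounding $r_n$ to a geometric grid of ratio $e$. Broadcast one jointly compressed stream of updates to each group, and carry all streams by superposition coding. If a letter has $L_{\rm co}$ common bits and $L_{\rm id}$ individual bits per UE, as in the dynamic system of [2], then

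$$
h_n(r)=L_{\rm co}\max_{i\le n}r_i+L_{\rm id}\sum_{i\le n}r_i .
$$

## V. Conclusion

For long, temporally independent updates on memoryless downlinks without feedback, throughput determines the minimum AoI within a factor whose worst-case order is exactly $\log^2N$. With lossless demands, the factor is constant for independent information and for the AWGN channel. It is unbounded for identical information on parallel links.

The results do not cover the finite-blocklength and processing overheads studied in [2]. For a general channel, $\Delta_{\rm T}$ is a capacity quantity with no known single-letter formula. A factor $\log\log N$ remains open in Theorem 3, and we do not know whether (4) can hold with lossless demands.

## Appendix A: Reduction to Timetables

The stamps in a scheme may depend on the data and the noise. We first remove this dependence.

A *timetable* of length $T$ lists finitely many updates $s=1,\dots,M$. They have release times $0\le\rho_1\le\dots\le\rho_M\le T$, nonempty audiences $S_s$, and deadlines $\sigma_{s,n}\in[\rho_s,T]$ for $n\in S_s$. The *delay* of update $s$ at $U_n$ is $\sigma_{s,n}-\rho_s$. Let $a_n$ be the average over $x\in[0,T]$ of the age

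$$
x-\max\big(\{0\}\cup\{\rho_s:n\in S_s,\ \sigma_{s,n}\le x\}\big).
$$

The timetable is *feasible* if, along some sequence $k\to\infty$, there are deterministic codes of length $Tk+o(k)$ for $M$ independent updates with two properties.

- Update $s$ affects only inputs after a time $t_s=\rho_sk+o(k)$, where $t_1\le\dots\le t_M$.
- Each $U_n$ with $n\in S_s$ reproduces update $s$ from its first $\sigma_{s,n}k+o(k)$ outputs, with expected distortion at most $D_n+o(1)$.

On the AWGN channel the total energy must be at most $(T+1)k+o(k)$. When convenient, we extend a code by constant inputs.

**Lemma 1.** *For every integer $T\ge1$ and every $\delta>0$, some feasible timetable of length $T$ has $\sum_nw_na_n\le\Delta^*+2\delta$.*

*Proof:* We may assume that $1/\delta$ is an integer. Take a sequence of schemes whose AoI tends to $\Delta^*$.

*Fixing the stamps.* Consider the $T/\delta$ times $t_0+i\lfloor\delta k\rfloor$, for $0\le i<T/\delta$. By (1), we can choose $t_0$ so that the weighted age, averaged over these times, has mean at most $\Delta^*+\delta/2$. By Markov's inequality, this average is at most $\Delta^*+\delta$ with probability bounded away from zero. All reproductions at these times meet their targets, up to $\epsilon$, with probability $1-o(1)$.

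Replace stamps below $t_0$ by $t_0$. The list of stamps then has only $k^{O(1)}$ possible values. So one particular list occurs, together with both events above, with probability at least $k^{-O(1)}$.

The stamps above $t_0$ in this list define at most $NT/\delta$ updates. The deadline of an update at a UE is the first grid time at which the UE holds it. Along a subsequence, the audiences are constant and the normalized times converge. The limiting timetable has weighted age at most $\Delta^*+2\delta$.

The shared randomness, the other updates and the outputs up to $t_0$ are independent of the selected updates. Fix them at favorable values. This gives a deterministic causal code that meets all demands of the timetable with probability $p\ge k^{-O(1)}$.

*Raising the success probability.* We use the blowing-up lemma [18] in the following form. If a set has probability at least $k^{-O(1)}$ under a product measure on $O(k)$ coordinates, then its Hamming neighborhood of radius $k^{2/3}$ has probability $1-o(1)$.

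The BS replaces each update, on release, by a nearby word. Suppose that the success probability given the first $s-1$ replacements is at least $2^{1-s}p$. The words that keep it at least $2^{-s}p$ have total probability at least $2^{-s}p$. With probability $1-o(1)$, one of them is within distance $k^{2/3}$ of update $s$, and the BS encodes that word.

Given all replacements, the outputs of a UE have a product law. Fix $s$ and $n\in S_s$. Let $B$ be the set of output sequences, up to the deadline, on which $U_n$ reproduces the replaced update acceptably. It has probability at least $2^{-M}p$. The UE applies its decoder to every sequence within distance $k^{2/3}$ of its output. This gives a list of size $\exp(O(k^{2/3}\log k))$. With probability $1-o(1)$, some entry has distortion at most $D_n+o(1)$ from the true update.

To identify such an entry, the BS inserts $o(k)$ channel uses at each release. In them it sends every UE $\lceil k^{3/4}\rceil$ independent random positions of the update, with their letters. By Hoeffding's inequality and a union bound, this sample estimates the distortion of every entry within $k^{-1/30}$, with probability $1-o(1)$. The UE selects the entry with the smallest estimate. Fixing the added randomness gives the required code.

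*The AWGN case.* Only the list changes. Scale the outputs to $Y=v+Z$, with $Z$ standard Gaussian and $\|v\|^2=O(k)$. Put $\xi=k^{-1/2}$. The UE decodes $\lceil\exp(k^{2/3})\rceil$ points $\sqrt{1-\xi}\,Y+\sqrt\xi\,Z'$, each with an independent standard Gaussian $Z'$.

Let $\Phi$ be the normal distribution function. By the Neyman–Pearson lemma, the function

$$
\psi(y)=\Phi^{-1}\big(\Pr[\sqrt{1-\xi}\,y+\sqrt\xi\,Z'\in B]\big)
$$

is $\xi^{-1/2}$-Lipschitz, unless $B$ has full measure and there is nothing to prove. With $v'=v/\sqrt{1-\xi}$, we have $\mathbb E\,\Phi(\psi(v'+Z))=\Pr[Y\in B]\ge k^{-O(1)}$. Hence $\psi(v'+Z)\ge-O(\sqrt{\log k})$ with probability at least $k^{-O(1)}$.

Gaussian concentration now gives $\psi(v'+Z)\ge-O(k^{1/4}\sqrt{\log k})$ with probability $1-o(1)$. The same holds for $\psi(Y)$, since $\|v'-v\|=O(1)$. Each point then lies in $B$ with probability at least $\exp(-O(k^{1/2}\log k))$, so some point does with probability $1-o(1)$. ∎

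Both constructions below use the following consequence.

**Lemma 2.** *Let the weights be equal. Let $\hat r_1,\dots,\hat r_N>0$ and $\hat\Delta=N^{-1}\sum_n1/\hat r_n$, and suppose that $\Delta^*<g\hat\Delta$. Then some feasible timetable satisfies*

$$
\mathbb E[\nu_n/\hat r_n]\ge T/(20g). \tag{8}
$$

*Here $n$ is drawn with probability proportional to $1/\hat r_n$, and $\nu_n$ is the number of updates that reach $U_n$ with delay at most $4g/\hat r_n$.*

*Proof:* Take $T\ge40g/\min_n\hat r_n$. Lemma 1 gives a timetable with $\mathbb E[\hat r_na_n]\le g$. With probability at least $1/2$ we have $a_n\le2g/\hat r_n$. The age of such a UE is at most $4g/\hat r_n$ for at least half of the time.

At those times the UE holds either the initial stamp or one of the $\nu_n$ updates. Each of these accounts for at most $4g/\hat r_n$ of that time. Thus $\nu_n\ge T\hat r_n/(8g)-1\ge T\hat r_n/(10g)$. ∎

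An example with $N_0$ UEs extends to every $N\ge N_0$. Replace each UE by $\lfloor N/N_0\rfloor$ or $\lceil N/N_0\rceil$ copies with the same output and demand. This amounts to changing the weights by factors within two of one another, so $\Delta^*/\Delta_{\rm T}$ drops by at most a factor of two.

## Appendix B: Proof of Theorem 1

**Lower bound.** Take the timetable of Lemma 1, and let $U_n$ belong to $m_n$ audiences. Its deadlines cut $[0,T]$ into at most $m_n+1$ intervals, on each of which its age grows with slope one. By the Cauchy–Schwarz inequality, $a_n\ge T/(2(m_n+1))$.

Append one unicast update for each UE and, on the AWGN channel, one idle unit of time. This gives a feasible pattern of duration $T+\tau_0$, with $\tau_0$ independent of $T$. Hence $\Delta_{\rm T}\le(1+\tau_0/T)(\Delta^*+2\delta)$. Let $T\to\infty$ and $\delta\to0$.

**Upper bound.** Fix a feasible pattern. By concatenating copies of its code, we may assume that $\ell\to\infty$, that the length is at most $(\tau+o(1))\ell$, and that all distortions are at most $D_n+o(1)$ with probability $1-o(1)$.

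*Separating the scales.* Let $\Omega_n=\{i:n\in S_i\}$. Say that $U_n$ has *level* $j$ if $2^j\le|\Omega_n|<2^{j+1}$. For such a UE, form $\Omega_n'$ by deleting from $\Omega_n$ all ports of UEs of level at most $j-P$. At most $N2^{j-P+1}\le2^{j-1}$ ports are deleted, so

$$
|\Omega_n'|\ge2^{j-1}. \tag{9}
$$

Let $\Gamma_j$ be the union of the sets $\Omega_n'$ of level $j$. Distinct levels that are congruent modulo $P$ have disjoint sets $\Gamma_j$.

*Coloring one scale.* Color $\Gamma_j\times[R]$ independently and uniformly with $2^{j+1}$ colors. By (9), a given color is absent from $\Omega_n'\times[R]$ with probability at most $e^{-R/4}\le1/(2N)$. So for some coloring, at least $2^j$ colors appear in $\Omega_n'\times[R]$ for every UE of level $j$. Keep $2^j$ of these colors and recolor the remaining pairs with them arbitrarily. Call the result $\chi_j$.

*The scheme.* Let $J$ be the highest level. Put $k=\kappa2^JM\ell$ for a fixed integer $\kappa>2\tau$. Arrange each update as a table of segments of $\ell$ letters, with $\kappa2^J$ rows and $M$ columns. Each level has its own current update.

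A *frame* consists of $PRM$ codewords, indexed by $(p,h,v)\in\mathbb Z_P\times[R]\times\mathbb Z_M$. In each frame, level $j$ sends the next $2^j$ rows of its update, labeled by the colors. In codeword $(p,h,v)$ with $p\equiv j\pmod P$, port $i\in\Gamma_j$ carries the segment in row $\chi_j(i,h)$ and column $i+v\bmod M$. Unused ports carry independent dummy letters. A level samples a new update as soon as it finishes the previous one.

Within a codeword, different ports use different columns. Their contents are therefore independent, even if two levels use the same update, and the guarantee of the block code applies. Each UE of level $j$ sees every color for every $v$, so it receives all $2^j$ rows. An update spans a bounded number of codewords, so the scheme is $o(1)$-reliable. Codewords are shorter than $k/2$, so the AWGN energy constraint holds.

An update of level $j$ takes $\kappa2^{J-j}$ frames, which in the limit is at most $PR\tau2^{-j}\le2PR/r_n$ units of time. The average AoI is $3/2$ times this duration, and hence at most $3PR/r_n$. ∎

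## Appendix C: Proof of Theorem 2

Let $m$ be a large integer, and put

$$
K=m^4,\qquad L=K^3,\qquad J=\lfloor\tfrac1{20}\log_2m\rfloor,\qquad b_j=2^j(\ln m)/20 .
$$

The alphabet size $q$ is chosen large in terms of $m$. The symbol $\eta$ denotes any quantity that depends only on $m$ and $q$ and tends to zero as $q\to\infty$. Terms $o(1)$ refer to $k\to\infty$.

### 1) The link sets

A *transversal* of a family of sets is a set that meets every member.

**Lemma 3.** *For each $j\in[J]$ there is a family $\mathcal A_j$ of $m$ subsets of $[m]$, each of size at least $2^{-j-1}m$, with the following property. No subfamily with at least $m^{0.9}$ members has $\lceil m^{0.3}\rceil$ pairwise disjoint transversals of size at most $b_j$.*

*Proof:* Put each element in each set independently with probability $2^{-j}$. Since $2^{-j}m\ge m^{0.95}$, the size condition holds with high probability.

A random set misses a given set of size at most $b_j$ with probability at least $\exp(-2^{1-j}b_j)=m^{-0.1}$. It therefore meets $\lceil m^{0.3}\rceil$ given disjoint sets of this kind with probability at most $\exp(-m^{0.2})$. There are at most $2^m$ subfamilies and $(m+1)^m$ choices of the disjoint sets. The second condition thus fails with probability at most $2^m(m+1)^m\exp(-m^{1.1})$, which tends to zero. ∎

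### 2) The downlink

An *array* assigns a symbol from $[q]$ to each position in $[K]^L$. An *$i$-block* is the set of positions with given first $i$ coordinates, so an array has $K^i$ such blocks. An *$i$-sample* of a collection of arrays selects one position from each $i$-block of each array.

A source letter is a uniform array. The channel has $m$ links, and its input is one array per link. At each channel use, and for each *type* $i\in\{0,\dots,L-1\}$, the channel draws an independent uniform $i$-sample of these arrays.

For each *level* $j\in[J]$, each $A\in\mathcal A_j$ and each type $i$, there are $2^{J-j}$ identical UEs. Such a UE observes the positions and symbols of the $i$-sample on the links in $A$. For every $i$-block of a source letter, it must name one position in the block and the symbol there. Its distortion is the fraction of blocks with a wrong symbol, and its target is zero. The number of UEs is at most $mL2^J\le m^{14}$.

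Sending a different update uncoded on each link gives this UE throughput $|A|$. With $\hat r_n=2^{-j}m$, we therefore have $\Delta_{\rm T}\le\hat\Delta$. The distribution in Lemma 2 chooses a uniform level and then a uniform UE of that level.

Put $g=J(\ln m)/9000$. We will show that $\Delta^*\ge g\hat\Delta$, which proves the theorem.

### 3) An entropy lemma

Suppose that $\mu$ updates are encoded deterministically into $\Lambda$ arrays. Let $z$ range over the $\mu kK^L$ positions of the updates, and let $X_z$ be the symbol at $z$. For a sample $V$ of the encoded arrays, let $Y_V$ be the selected symbols. Samples are always independent of the source.

An $(i+1)$-sample has $K$ positions in each $i$-block. Dealing them out by independent uniform permutations splits it into $K$ $i$-samples, its *children*. Starting from the set of all positions, this gives a random tree. It has $K^{L-i}$ nodes of height $i$, and each is a uniform $i$-sample.

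Put $\theta=1/\ln q$. For an $i$-sample $V$, let $f_z(V)=1$ if the true value of $X_z$ has posterior probability at least $\theta^{i+1}$ given $Y_V$, and let $f_z(V)=0$ otherwise. Let $\lambda_z$ count the nodes at which $f_z=1$ while $f_z=0$ at all proper descendants.

**Lemma 4.**

*(a) If a position $z$ and its symbol are guessed from $(V,Y_V)$, the probability that the guess is correct and $f_z(V)=0$ is at most $\theta$. If $V$ is a child of $\tilde V$, then $\Pr[f_z(V)>f_z(\tilde V)]\le\theta$ for each $z$.*

*(b) For samples $V_1,\dots,V_r$ with $r\le m$, the expected number of $z$ with $\max_af_z(V_a)=1$ is at most $|\bigcup_aV_a|+\eta\mu k$.*

*(c) $\mathbb E\sum_z\lambda_z\le\Lambda K^L+\eta\mu k$.*

*Proof:* For the first claim of (a), condition on $(V,Y_V)$. The event requires $X_z$ to take one specified value of probability less than $\theta$. For the second claim, condition on $Y_{\tilde V}$ and on both samples. The event requires $X_z$ to take one of at most $\theta^{-i-1}$ values, each of probability less than $\theta^{i+2}$.

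For (b) and (c), fix the samples and take logarithms to base $q$. For every sample involved and every $z$, record $f_z$. When $f_z=1$, also record the rank of $X_z$ among the at most $\theta^{-L-1}$ values that pass the threshold. The whole record $\Pi$ has $H(\Pi)\le\eta\mu k$.

If $E\subseteq D$ are sets of source positions determined by $\Pi$, then

$$
H(X_D\mid X_E,\Pi)\ge\mathbb E|D\setminus E|-\eta\mu k. \tag{10}
$$

Indeed, the entropy $\mu kK^L$ of the source is at most $H(\Pi)+\mathbb E|E|+H(X_D\mid X_E,\Pi)+\mu kK^L-\mathbb E|D|$.

For (b), let $D$ be the set being counted and let $E=\emptyset$. Given $\Pi$, the symbols on $\bigcup_aV_a$ determine $X_D$, so (10) gives the claim.

For (c), let $D_V$ be the set of $z$ with $f_z=1$ at $V$ or at one of its descendants. Let $E_V$ be the union of these sets over the children of $V$. Since $(Y_V,\Pi)$ determines $X_{D_V}$,

$$
\Psi(V):=H(Y_V\mid X_{D_V},\Pi)=H(Y_V\mid X_{E_V},\Pi)-H(X_{D_V}\mid X_{E_V},\Pi).
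$$

The first term on the right is at most the sum of $\Psi$ over the children of $V$, or at most $|V|$ if $V$ is a leaf. The leaves have total size $\Lambda K^L$, and $\Psi\ge0$ at the root. Summing over the tree and using (10) gives

$$
\mathbb E\sum_V|D_V\setminus E_V|\le\Lambda K^L+\eta\mu k.
$$

The left side equals $\mathbb E\sum_z\lambda_z$. ∎

### 4) The total cost of all updates

Suppose that $\Delta^*<g\hat\Delta$. Take the timetable of Lemma 2 and a code for it with $k$ large.

Let $c_{s,i}$ be the expected number of distinct positions of update $s$ that are named correctly by UEs of type $i$ in its audience, divided by $kK^i$. Define the *cost* of the update as $c_s=\max_ic_{s,i}$. Audiences are nonempty, so $c_s\ge1-o(1)$.

Apply Lemma 4 to all $M$ updates, with $\Lambda=m(T+o(1))k$. By (a), a node of height $i$ has $f_z=1$ for at least $(c_{s,i}-\eta)kK^i$ positions of update $s$, in expectation. Nodes of equal height have disjoint subtrees, so $\lambda_z$ is at least the number of nodes of any one height with $f_z=1$. Update $s$ thus contributes at least $(c_s-\eta)kK^L$ to $\mathbb E\sum_z\lambda_z$.

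By (c), $\sum_sc_s\le mT+\eta M+o(1)$. Hence

$$
M\le2mT,\qquad\sum_sc_s\le2mT. \tag{11}
$$

### 5) The cost of a prompt update

Call a delivery *prompt* if its delay is at most $1/(2\sqrt m)$. Let $\phi_{s,j}$ be the fraction of UEs of level $j$ that receive update $s$ promptly.

**Lemma 5.** *If $\phi_{s,j}\ge2m^{-0.1}$, then $c_s>b_j/4$.*

*Proof:* We show that, for a suitable type, almost every named symbol can be attributed to a single link. Lemma 3 then forces many links to carry symbols of each block.

Condition on the other updates and on the channel samples up to time $t_s$. Apply Lemma 4, with $\mu=1$, to the arrays sent in the next $\lfloor k/\sqrt m\rfloor$ channel uses. Thus $\Lambda\le k\sqrt m$. Expectations below also average over the conditioned variables. The reproduction of a prompt UE is a function of its observation of these arrays.

*Step 1: choosing a type.* For a node $\tilde V$ of height $i+1$ with children $V^1,\dots,V^K$, put

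$$
\mathcal E_i=\mathbb E\sum_z\Big|\sum_{a=1}^Kf_z(V^a)-f_z(\tilde V)\Big|.
$$

Fix $z$. By Lemma 4(a), except with probability $\eta$, the set of nodes with $f_z=1$ is closed under taking parents. It is then a subtree with $\lambda_z$ leaves, and the absolute values above sum to at most $2\lambda_z$ over the whole tree. Lemma 4(c) gives

$$
\sum_{i=0}^{L-1}K^{L-i-1}\mathcal E_i\le3k\sqrt m\,K^L .
$$

So at most $3K^2\sqrt m\le m^{-0.1}L$ types have $\mathcal E_i>kK^{i-1}$.

By hypothesis, we can therefore choose a type $i$ and a subfamily $\mathcal B\subseteq\mathcal A_j$ with two properties. First, $|\mathcal B|\ge m^{0.9}$ and each $A\in\mathcal B$ has a prompt UE of type $i$. We fix one such UE for each $A$. Second, $\mathcal E_i\le B/K$, where $B=kK^i$ is the number of $i$-blocks in the update. Note that an $i$-sample of the encoded arrays has at most $\sqrt m\,B$ positions.

*Step 2: near additivity.* Condition on the source and on $\tilde V$. The $i$-samples inside $\tilde V$ form a product of copies of $[K]$, with the uniform measure. Let $\pi_z$ be the mean of $f_z$ on this space. Let $\delta_z$ be the conditional mean of $|\sum_af_z(V^a)-f_z(\tilde V)|$, so that $\mathbb E\sum_z\delta_z\le B/K$.

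Since $K\pi_z\le1+\delta_z$, we have $\pi_z^2\le(\pi_z+\delta_z)/K$. Lemma 4(b) with $r=1$ then gives

$$
\mathbb E\sum_z\pi_z^2\le2\sqrt m\,B/K. \tag{12}
$$

Write the orthogonal (Efron–Stein) decomposition $f_z=\sum_Sf_{z,S}$, where $S$ ranges over sets of coordinates. In each coordinate, two children take a uniform pair of distinct values. On functions of mean zero, this coupling has eigenvalue $-1/(K-1)$. Hence

$$
\operatorname{Var}\sum_af_z(V^a)=K\sum_{S\ne\emptyset}\Big(1+(K-1)\big(\tfrac{-1}{K-1}\big)^{|S|}\Big)\|f_{z,S}\|_2^2 .
$$

The bracket is zero for $|S|=1$ and at least $1/2$ for $|S|\ge2$. The variance is at most $K\delta_z$, because $|\sum_af_z(V^a)-f_z(\tilde V)|\le K$. Therefore

$$
\sum_{|S|\ge2}\|f_{z,S}\|_2^2\le2\delta_z. \tag{13}
$$

Let $V$ and $V'$ be independent uniform $i$-samples inside $\tilde V$. Let $V[A]$ agree with $V$ on the links in $A$ and with $V'$ elsewhere. It is again uniform. Consider the identity

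$$
f_z(V[A])-f_z(V')=\sum_{\omega\in A}\big(f_z(V[\{\omega\}])-f_z(V')\big). \tag{14}
$$

It holds exactly for the components with $|S|\le1$. By (13) and the triangle inequality, the difference of its two sides has second moment at most $8m^2\delta_z$. This difference is an integer, so (14) fails with probability at most $8m^2\delta_z$.

*Step 3: attributing symbols to links.* Say that link $\omega$ *owns* $z$ if $f_z(V)=1$, $f_z(V')=0$, and $\omega$ is the only link with $f_z(V[\{\omega\}])=1$. Call $z$ *exceptional* if $f_z(V)=f_z(V')=1$, or if (14) fails for some $A\in\mathcal B\cup\{[m]\}$. By (12) and Step 2, the expected number of exceptional positions is at most $20B/m$.

Use $V$ as the channel's sample for type $i$, and choose a uniform $i$-block of the update. The UE fixed for each $A\in\mathcal B$ names a position $z_A$ in this block. Its observation is contained in both $V$ and $V[A]$. By Lemma 4(a), the following hold with probability at least $1-20/m-2m\theta-o(1)\ge1/2$:

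- the block has no exceptional position;
- for every $A\in\mathcal B$, the symbol at $z_A$ is named correctly and $f_{z_A}(V)=f_{z_A}(V[A])=1$.

On this event $f_{z_A}(V')=0$. Identity (14) for $[m]$ shows that $z_A$ has an owner, and (14) for $A$ shows that the owner lies in $A$.

Let $Q$ be the set of owners of the correctly named positions $z_A$. Each position has at most one owner, so

$$
\Pr[Q\text{ is a transversal of }\mathcal B]\ge\tfrac12,\qquad\mathbb E|Q|\le c_s. \tag{15}
$$

*Step 4: no link owns much.* Fix $\omega$. Keep $\tilde V$ and $V'$, and draw $m$ conditionally independent copies $V_1,\dots,V_m$ of $V$. Let $O_a$ be the set of positions owned by $\omega$ when $V=V_a$.

The samples $V_a[\{\omega\}]$ differ only on one of the $m$ links, so their union has at most $2\sqrt m\,B$ positions. Lemma 4(b) gives $\mathbb E|\bigcup_aO_a|\le2\sqrt m\,B+\eta k$. For $a\ne a'$, inequality (12) gives $\mathbb E|O_a\cap O_{a'}|\le2\sqrt m\,B/K$. By the Bonferroni inequality, $m\,\mathbb E|O_1|\le3\sqrt m\,B$. Hence

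$$
\Pr[\omega\in Q]\le\mathbb E|O_1|/B\le3/\sqrt m. \tag{16}
$$

*Step 5: disjoint transversals.* Suppose that $c_s\le b_j/4$. By (15) and Markov's inequality, $Q$ is a transversal of size at most $b_j$ with probability at least $1/4$. By (16), it meets any given set of at most $\lceil m^{0.3}\rceil b_j$ links with probability $O(m^{-0.15}\ln m)<1/4$.

We can therefore select, one after another, $\lceil m^{0.3}\rceil$ pairwise disjoint transversals of $\mathcal B$ of size at most $b_j$. This contradicts Lemma 3. ∎

### 6) Completion of the proof

Fix $s$. By Lemma 5, every level with $\phi_{s,j}\ge2m^{-0.1}$ has $2^j\le80c_s/\ln m$. Summing separately over these levels and the others gives

$$
\sum_{j=1}^J2^j\phi_{s,j}\le\frac{160\,c_s}{\ln m}+4m^{-0.05}.
$$

By (11), the sum of the left side over $s$ is at most $400mT/\ln m$ for large $m$.

Every delivery counted by $\nu_n$ is prompt, since $4g/\hat r_n\le4gm^{-0.95}\le1/(2\sqrt m)$. Consequently

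$$
\mathbb E\Big[\frac{\nu_n}{\hat r_n}\Big]\le\frac1{Jm}\sum_s\sum_j2^j\phi_{s,j}\le\frac{400\,T}{J\ln m}<\frac T{20g},
$$

which contradicts (8). Thus $\Delta^*\ge g\hat\Delta\ge g\Delta_{\rm T}$, where $g=\Theta(\log^2m)$. Theorem 1 then gives $\Delta_{\rm T}>0$. For a given $N$, take $m=\lfloor N^{1/14}\rfloor$ and copy UEs as in Appendix A. ∎

## Appendix D: Proof of Theorem 3

**Upper bound.** Use the scheme of Appendix B with $R=2$, and replace the coloring by an erasure code. Choose an extension field with at least $2M$ elements. Group letters into vectors over this field, on which the maps $A_n$ still act linearly.

For level $j$, take a Reed–Solomon code of dimension $2^j$ whose $2M$ coordinates are indexed by pairs $(i,h)$. In codeword $(p,h,v)$ with $p\equiv j\pmod P$, port $i\in\Gamma_j$ carries coordinate $(i,h)$ of the encoding of the $2^j$ current segments in column $i+v\bmod M$.

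Each coordinate is a nonzero linear form, and different ports use different columns. The port contents are therefore uniform and independent. Encoding commutes with $A_n$. By (9), $U_n$ obtains $A_n$ applied to at least $2^j$ coordinates of each column, which determines its demand. Decoding increases the fraction of wrong letters by a factor independent of $\ell$. The AoI of $U_n$ is at most $6P/r_n$, so $\Delta^*\le12P\Delta_{\rm T}$.

**Lower bound.** Let the links be the leaves of a complete $J$-ary tree of height $J$. At each node of height $j\in[J]$, place $J^{2j}$ UEs that hear the $J^j$ links below it. There are at most $2J^{2J}$ UEs. A letter is one uniform bit, which all UEs want.

Sending a different update on each link gives the throughputs $\hat r_n=J^j$, so $\Delta_{\rm T}\le\hat\Delta/2$. The distribution in Lemma 2 chooses a uniform height and then a uniform UE of that height. Put $g=J/50$. Suppose that $\Delta^*<g\hat\Delta$, and take the timetable of Lemma 2.

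Write $W_s$ for update $s$, and $Y_{v,t}$ for the bits sent at time $t$ on the links below node $v$. Superscripts denote initial segments. For an integer lag $d$, define

$$
F_v(d)=\sum_tH\big(Y_{v,t}\mid Y_v^{t-1},\,(W_s:t_s+d<t)\big).
$$

Let $F_j(d)$ be the sum of $F_v(d)$ over the nodes of height $j$, and put $F_{J+1}=0$. Subadditivity and the fact that conditioning reduces entropy give

$$
0\le F_{j+1}(d)\le F_j(d)\le J^J(T+o(1))k. \tag{17}
$$

For $d'<d$, the chain rule gives

$$
F_v(d)-F_v(d')=\sum_s\Big[H(W_s\mid Y_v^{t_s+d'},W^{s-1})-H(W_s\mid Y_v^{t_s+d},W^{s-1})\Big], \tag{18}
$$

and every bracket is nonnegative.

Put $d_j=\lfloor kJ^{1-j}/2\rfloor$. For a node of height $j$, use (18) with $d=d_j$ and $d'=d_{j+1}$. The outputs up to $t_s$ are a function of $W^{s-1}$, and the next $d_{j+1}$ outputs contain at most $k/2$ bits. So the first entropy in each bracket is at least $k/2$.

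If update $s$ is counted by $\nu_n$ for a UE at $v$, its delay is at most $4gJ^{-j}<J^{1-j}/2$. By Fano's inequality, the second entropy is then $o(k)$. Let $\bar\nu_j$ be the mean of $\nu_n$ at height $j$. Then

$$
F_j(d_j)-F_{j+1}(d_{j+1})\ge F_j(d_j)-F_j(d_{j+1})\ge\big(\tfrac12-o(1)\big)k\,J^{J-j}\bar\nu_j .
$$

Summing over $j$ and using (17) and (8), we obtain

$$
T\ge\frac12\sum_{j=1}^JJ^{-j}\bar\nu_j\ge\frac{JT}{40g}>T,
$$

a contradiction. Hence $\Delta^*\ge g\hat\Delta\ge(J/25)\Delta_{\rm T}$. For a given $N$, take the largest $J$ with $2J^{2J}\le N$ and copy UEs as in Appendix A. ∎

## Appendix E: Proof of Theorem 4

Put $\alpha_n=1/\gamma_n-1/\gamma_{n+1}\ge0$. For a pattern, let $W_n$ be all the data wanted by $U_n$, and let $W^n=(W_1,\dots,W_n)$.

**Lower bound.** We follow Bergmans' argument [19], which does not require independent messages. Take a code of length $\nu$ for a feasible pattern, and let $Y_n$ be the output sequence of $U_n$. Put $R_n=I(W_n;Y_n\mid W^{n-1})/\nu$.

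Let $e_n$ and $e_n'$ be the entropy powers per dimension of $Y_n$ given $W^{n-1}$ and given $W^n$, respectively, and let $e_{N+1}=0$. Then $e_1\le1+1/\gamma_1$ and $e_n=2^{2R_n}e_n'$. The conditional entropy power inequality gives $e_n'\ge e_{n+1}+\alpha_n$. Iterating, and using $\sum_n\alpha_n=1/\gamma_1$, we obtain

$$
\sum_{n=1}^N\alpha_n\big(2^{2(R_1+\dots+R_n)}-1\big)\le1. \tag{19}
$$

By Fano's inequality, up to terms that vanish with $\epsilon$,

$$
R_1+\dots+R_n\ge\frac1\tau\sum_{s=1}^MH(X_i:i\in S_s\cap[n]).
$$

Order $[n]$ by decreasing throughput. Let $\beta_i$ be the entropy of $X_i$ given all its predecessors in this order. The chain rule gives $H(X_i:i\in S)\ge\sum_{i\in S}\beta_i$ for every $S\subseteq[n]$. The right side above is therefore at least $\sum_{i\le n}r_i\beta_i=h_n(r)$. So $r$ satisfies the constraint in (6), and $\Delta_{\rm G}\le\Delta_{\rm T}$. The middle inequality of (7) is part of Theorem 1.

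**Upper bound.** Let $r$ satisfy the constraint in (6). For $\zeta\in[0,1)$ and integers $j$, put

$$
x_j=e^{j+\zeta},\qquad G_j=\{n:x_j\le r_n<x_{j+1}\},\qquad y_j=x_j-x_{j-1}.
$$

For $x_{j-1}<x<x_j$, the set $\{i:r_i>x\}$ contains $G_j$. Hence

$$
\sum_jy_j\,H(X_i:i\in G_j\cap[n])\le h_n(r). \tag{20}
$$

Consider a pattern with $\lfloor y_j\tau\rfloor$ ports of audience $G_j$ for each nonempty group, where $\tau$ is large. Let message $n$ be a compressed description of $W_n$ given $W^{n-1}$. By (20), the conditional entropy rates of these messages satisfy (19).

For rates in the interior of the region (19), Gaussian superposition coding lets each $U_n$ decode messages $1,\dots,n$ [20]. The random coding error is the same for every tuple of messages, so their joint law does not matter. Each $U_n$ can then recover $W_1,\dots,W_n$ in turn, and the pattern is feasible.

Run this code repeatedly, and fill the ports of each group with consecutive segments of its current update. Give different groups stamps in different residue classes modulo $N$. This keeps the ports independent and adds only $O(N/k)$ to the age. As $\tau\to\infty$, the average AoI in group $G_j$ tends to $3/(2y_j)$.

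Finally, choose $\zeta$ uniformly. If $j$ is the group of $U_n$, then $\ln(r_n/x_j)$ is uniform on $[0,1)$, so $\mathbb E[r_n/x_j]=e-1$. Since $y_j=(1-1/e)x_j$, the mean AoI of $U_n$ is $3e/(2r_n)$. Some $\zeta$ therefore gives weighted AoI at most $3e\sum_nw_n/(2r_n)$. Taking the infimum over $r$ completes the proof. ∎
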